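\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{them}{Theorem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\V}{\mathcal{V}}

\begin{document}

\title{A Short Proof of Nash Equilibrium Convergence in Subnetwork
Zero-Sum Games with Switching Communications}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we revisit the subgradient algorithm of Lou, Hong, Xie, Shi
and Johansson for a zero-sum game between two subnetworks with switching
communication graphs. They showed that it converges to a Nash equilibrium,
with homogeneous stepsizes on weight-balanced digraphs and with suitable
heterogeneous stepsizes on weight-unbalanced ones. We derive both results,
and their adaptive version, from one inequality. Each update dissipates the
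squared distances between an agent's new state and the states that it has
averaged, and this dissipation absorbs the errors due to disagreement and
to outdated information. No separate consensus analysis is therefore
needed. The constraint sets may be unbounded, the objectives nonsmooth, and
the stepsizes non-monotone.
\end{abstract}

\section{Introduction}

Distributed subgradient methods let a group of agents minimize a sum of
private convex functions by alternating local averaging with local descent
\cite{NO,NOP}. When a second group tries to maximize the same sum, the task
becomes the computation of a Nash equilibrium. Gharesifard and Cort\'es
\cite{GC} studied this two-network game in continuous time on fixed graphs.

For switching graphs, the basic convergence result is due to Lou
\emph{et al.} \cite{Lou}. It has a weight-balanced form
\cite[Theorem 4.1]{Lou}, a weight-unbalanced form \cite[Theorem 4.4]{Lou},
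and an adaptive form \cite[Theorem 4.5]{Lou}. Its proof first estimates the
disagreement among agents by ergodicity coefficients, and then estimates
the effect of outdated information. In the unbalanced case, it also unrolls
the distance recursion through transition matrices and controls the
remainders by their geometric convergence and a growth bound on the states.

The later analyses known to us keep a separate consensus estimate. The
closest is that of Huang \emph{et al.} \cite{Huang}, who treat the same
game by mirror descent, assuming compact constraint sets, doubly stochastic
weights, and contact between the subnetworks at every step. For
minimization over unbalanced graphs, see \cite{MA} for fixed graphs and
\cite{Li} for switching ones.

The argument in \cite{Lou,Huang} applies Jensen's inequality to the
averaging step. Our observation is that the term discarded there, together
with the one lost in the projection, already controls every network error.
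The paper offers the following.
\begin{itemize}
\item One convergence criterion, proved by summing one inequality, yields
all three forms of the result of \cite{Lou}. Its proof involves no product
of stochastic matrices, no consensus lemma, and no delay lemma.
\item The two alternative hypotheses on the game, strict
convexity-concavity and an interior equilibrium, are handled by the same
limit argument. The second one thereby extends to unbalanced graphs.
\item Subgradients are assumed bounded only in each agent's own variable,
exactly as stated in \cite{Lou}. The proof given there also uses a bound in
the opponent's variable (see Remark \ref{rem:lip}).
\end{itemize}

Several ingredients are borrowed. The time-varying weights are Kolmogorov's
absolute probability sequences; see \cite{Bla}. Quadratic functions with
these weights, and their exact decrease under averaging, were used for
consensus problems by Touri and Nedi\'c \cite{TN} and by Nedi\'c and Liu
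\cite{NL}. Bounding disagreement by the decrease over a connectivity window
appears in \cite{NOOT}. Margellos \emph{et al.} \cite{Mar} absorb errors
into squared proximal displacements, in combination with a transition
matrix estimate. The property in Lemma \ref{lem:gap} is a form of
Gol'shtein's stability condition for saddle points \cite{Gol}, and the
final limit argument is the usual quasi-Fej\'er one. Everything needed
beyond elementary convex analysis is proved below.

Section II collects terminology, and Section III recalls the problem and
the algorithm. The results are stated in Section IV and proved in Section
V. Section VI concludes.

Notations: We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the
Euclidean norm and inner product, $\top$ for transposition, $\mathbf 1$ for
the all-ones vector, and $\mathbf B(y,\rho)$ for a closed ball.

\section{Preliminaries}

This section fixes the terminology on graphs, convexity and saddle points.

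\subsection{Graph Theory}

A weighted digraph has adjacency matrix $A=(a_{ij})$, where $a_{ij}>0$ if
$(j,i)$ is an arc and $a_{ij}=0$ otherwise. In the first case $j$ is a
neighbor of $i$. The digraph is strongly connected if directed paths lead
from every node to every other, and weight-balanced if
$A\mathbf 1=A^\top\mathbf 1$. A nonnegative vector is stochastic if its
entries sum to one, and a matrix is stochastic if its rows are.

\subsection{Convex Analysis}

A finite convex function $\varphi$ on $\mathbb R^m$ is continuous and has a
subgradient $q\in\partial\varphi(x)$ at each $x$, meaning that
$\varphi(x')\ge\varphi(x)+\langle q,x'-x\rangle$ for all $x'$. For concave
functions the inequality is reversed. The projection $P_X$ onto a nonempty
closed convex set $X$ satisfies
\begin{equation}\label{eq:proj}
\langle w-P_X(w),\,P_X(w)-x\rangle\ge0,\qquad x\in X.
\end{equation}
The interior of such a set relative to its affine hull is dense in it. See
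\cite{Roc} for these facts.

\subsection{Saddle Point and Nash Equilibrium}

Suppose one player minimizes $U(x,y)$ over $x\in X$ and another maximizes
it over $y\in Y$. The Nash equilibria are the saddle points, that is, the
pairs $z^*=(x^*,y^*)\in X\times Y$ with
$$U(x^*,y)\le U(x^*,y^*)\le U(x,y^*),\quad x\in X,\ y\in Y.$$
We denote their set by $Z^*$. Each $z^*\in Z^*$ defines a gap function,
nonnegative on $X\times Y$:
$$G_{z^*}(x,y)=U(x,y^*)-U(x^*,y).$$

\section{Distributed Nash Equilibrium Computation}

We now recall the model of \cite{Lou}. Two subnetworks have disjoint agent
sets $\V_1,\V_2$ of sizes $n_1,n_2$, and $\V=\V_1\cup\V_2$. Agent
$i\in\V_1$ holds a function $f_i$, and agent $i\in\V_2$ a function $g_i$.
These are real functions on $\mathbb R^{m_1}\times\mathbb R^{m_2}$, convex
in $x$ and concave in $y$, such that
$$U=\sum_{i\in\V_1}f_i=\sum_{i\in\V_2}g_i\quad\text{on }X\times Y,$$
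where $X$ and $Y$ are closed and convex.

At time $k$ the agents communicate over a digraph on $\V$ with weights
$a_{ij}(k)$ and a self-loop at every node. Its restriction to $\V_\ell$ is
$\mathcal G_\ell(k)$, with adjacency matrix $A_\ell(k)$. The algorithm is
\begin{equation}\label{eq:alg}
\begin{cases}
x_i(k+1)=P_X\big(\hat x_i(k)-\tau_{i,k}q_i(k)\big),& i\in\V_1,\\
y_i(k+1)=P_Y\big(\hat y_i(k)+\tau_{i,k}q_i(k)\big),& i\in\V_2,
\end{cases}
\end{equation}
with stepsizes $\tau_{i,k}>0$ and, respectively,
\begin{align*}
\hat x_i(k)&=\sum_{j\in\V_1}a_{ij}(k)x_j(k),&
q_i(k)&\in\partial_xf_i(\hat x_i(k),\breve x_i(k)),\\
\hat y_i(k)&=\sum_{j\in\V_2}a_{ij}(k)y_j(k),&
q_i(k)&\in\partial_yg_i(\breve y_i(k),\hat y_i(k)).
\end{align*}
The estimates of the opponent's action are
$$\breve x_i(k)=\sum_{j\in\V_2}a_{ij}(\breve k_i)y_j(\breve k_i),\quad
\breve y_i(k)=\sum_{j\in\V_1}a_{ij}(\breve k_i)x_j(\breve k_i),$$
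where $\breve k_i\le k$ is the latest time at which $i$ had a neighbor in
the other subnetwork. Before the first such time they may be arbitrary.

\begin{defn}
The network \emph{achieves a Nash equilibrium} if every trajectory of
(\ref{eq:alg}) admits $(x^*,y^*)\in Z^*$ such that $x_i(k)\to x^*$ for all
$i\in\V_1$ and $y_i(k)\to y^*$ for all $i\in\V_2$.
\end{defn}

We work under the following assumptions.

\noindent{\bf A1} {\it (Existence)} $Z^*$ is nonempty.

\noindent{\bf A2} {\it (Connectivity)} For some integer $T\ge1$, during any
$T$ consecutive times the union of the graphs $\mathcal G_\ell(k)$ is
strongly connected for $\ell=1,2$, and each agent has a neighbor in the
other subnetwork at least once.

\noindent{\bf A3} {\it (Weights)} All positive weights are at least
$\eta\in(0,1)$, and the sums defining
$\hat x_i,\hat y_i,\breve x_i,\breve y_i$ are convex combinations.

\noindent{\bf A4} {\it (Subgradients)} On $X\times Y$, all elements of
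$\partial_xf_i$ and $\partial_yg_i$ have norm at most $L$.

\noindent{\bf A5} {\it (Base Stepsizes)} The numbers $\gamma_k>0$ satisfy
$\sum_k\gamma_k=\infty$ and $\sum_k\gamma_k^2<\infty$.

\noindent{\bf A6} {\it (Game)} Either (i) $U$ is strictly convex in $x$ and
strictly concave in $y$, or (ii) $Z^*$ has an interior point.

\begin{rem}
Each of Theorems 4.1, 4.4 and 4.5 of \cite{Lou} assumes at least this much.
There, every convex combination of the $f_i$ has a saddle point,
$\{\gamma_k\}$ is non-increasing, and {\bf A6} (ii) is allowed only for
weight-balanced graphs. Our $T$ is the largest of the three connectivity
periods in \cite{Lou}.
\end{rem}

\section{Main Results}

We first state the convergence criterion, and then specialize it to
balanced and unbalanced graphs.

\subsection{A Convergence Criterion}

\begin{defn}
Numbers $\pi_i(k)$, $i\in\V$, $k\ge0$, form a \emph{balancing sequence} if
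$\delta:=\inf_{i,k}\pi_i(k)>0$ and
\begin{equation}\label{eq:bal}
\pi_j(k)=\sum_{i\in\V_\ell}\pi_i(k+1)a_{ij}(k),\quad
j\in\V_\ell,\ \ell=1,2.
\end{equation}
\end{defn}

Summing (\ref{eq:bal}) over $j$ shows that $\sum_j\pi_j(k)$ does not depend
on $k$. Hence a balancing sequence is bounded.

\begin{them}\label{thm:main}
Let {\bf A1}--{\bf A6} hold and let $\pi$ be a balancing sequence. If the
numbers
$$r_k=\sum_{i\in\V}\big|\pi_i(k+1)\tau_{i,k}-\gamma_k\big|$$
are summable, then the network achieves a Nash equilibrium.
\end{them}

We prove this in Section V.B.

\subsection{Weight-balanced Graphs}

On weight-balanced graphs the columns of $A_\ell(k)$ sum to one, so
$\pi\equiv1$ is a balancing sequence. Homogeneous stepsizes then give
$r_k=0$, which proves the following form of \cite[Theorem 4.1]{Lou}.

\begin{them}\label{thm:bal}
Let {\bf A1}--{\bf A6} hold and let every $\mathcal G_\ell(k)$ be
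weight-balanced. With $\tau_{i,k}=\gamma_k$, the network achieves a Nash
equilibrium.
\end{them}

\subsection{Weight-unbalanced Graphs}

The next result contains \cite[Theorem 4.4]{Lou}. It is proved in Section
V.C.

\begin{them}\label{thm:unbal}
Under {\bf A1}--{\bf A6} a balancing sequence $\pi$ always exists. With
$\tau_{i,k}=\gamma_k/\pi_i(k+1)$, the network achieves a Nash equilibrium.
\end{them}

Write $\Phi^\ell(N,k)=A_\ell(N)\cdots A_\ell(k)$, which is the identity if
$N<k$. We obtain $\pi(k)$ as a limit of rows of $\Phi^\ell(N,k)$, so these
stepsizes are the ones proposed in \cite{Lou}. They depend on future
graphs, but in two cases they can be learned.

\begin{them}\label{thm:adapt}
Let {\bf A1}--{\bf A6} hold. Suppose that, for each $\ell$, the matrices
$A_\ell(k)$ either

(i) share a left eigenvector for the eigenvalue one, or

(ii) are periodic in $k$, with period $p_\ell$.

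\noindent Put $t^\ell_k=0$ in case (i) and $t^\ell_k=(k\bmod p_\ell)+1$ in
case (ii), and let $\hat\pi_i(k)=\Phi^\ell(k-1,t^\ell_k)_{ii}$ for
$i\in\V_\ell$. With $\tau_{i,k}=\gamma_k/\hat\pi_i(k)$, the network
achieves a Nash equilibrium.
\end{them}

Agent $i$ obtains row $i$ of $\Phi^\ell(k-1,t)$ if all agents start from
their own unit vectors at time $t$ and average with their neighbors. These
are the adaptive rules of \cite[Theorem 4.5]{Lou}. The proof is in Section
V.D.

\section{Proofs}

We begin with two facts about the objective functions. Neither involves the
graphs or the algorithm.

\subsection{Supporting Lemmas}

\begin{lem}\label{lem:gap}
Under {\bf A1} and {\bf A6}, there is $z^\circ\in Z^*$ such that every zero
of $G_{z^\circ}$ in $X\times Y$ belongs to $Z^*$.
\end{lem}

\emph{Proof:} Let $z^\circ=(x^\circ,y^\circ)$ be any saddle point in case
(i), and an interior point of $Z^*$ in case (ii). Put $c=U(z^\circ)$. If
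$G_{z^\circ}(x,y)=0$, then $U(x,y^\circ)=c=U(x^\circ,y)$. In case (i) this
forces $(x,y)=z^\circ$.

In case (ii), take $y'\in Y$ and put $y''=y^\circ-t(y'-y^\circ)$, with
$t>0$ so small that $(x^\circ,y'')\in Z^*$. Then
$U(x,y'')\ge U(x^\circ,y'')\ge c$, and concavity gives
$$(1+t)c=(1+t)U(x,y^\circ)\ge U(x,y'')+tU(x,y').$$
Thus $U(x,y')\le c$ for all $y'\in Y$. Symmetrically, $U(x',y)\ge c$ for
all $x'\in X$. Hence $U(x,y)=c$ and $(x,y)\in Z^*$. \hfill$\square$

\begin{lem}\label{lem:lip}
Under {\bf A4}, there is $C$ such that each function $h$ among the $f_i$
and $g_i$ satisfies, for $z,z'\in X\times Y$,
$$|h(z)-h(z')|\le C(1+|z|+|z'|)\,|z-z'|.$$
\end{lem}

\emph{Proof:} By {\bf A4}, the $f_i$ are $L$-Lipschitz in $x$ and the $g_i$
are $L$-Lipschitz in $y$, so $U$ is Lipschitz on $X\times Y$. By symmetry,
it remains to treat the $f_i$ as functions of $y$. Working in the affine
hull of $Y$, we may assume that $Y$ contains a ball
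$\mathbf B=\mathbf B(y_0,\rho)$ with $\rho>0$.

Let $x\in X$, let $y$ be interior to $Y$, and take
$p_i\in\partial_yf_i(x,y)$. Then $p=\sum_ip_i$ is a subgradient of
$U(x,\cdot)$ at an interior point, so $|p|\le n_2L$. Choose
$w_i\in\mathbf B$ with $\langle p_i,y_0-w_i\rangle=\rho|p_i|$. Summing
$f_i(x,w_i)\le f_i(x,y)+\langle p_i,w_i-y\rangle$ over $i$ gives
$$\rho\sum_i|p_i|\le U(x,y)+\langle p,y_0-y\rangle-\sum_if_i(x,w_i).$$
For a fixed $x_0\in X$ we have
$f_i(x,w_i)\ge\min_{\mathbf B}f_i(x_0,\cdot)-L|x-x_0|$. Therefore
$|p_i|\le C(1+|x|+|y|)$. The subgradient inequality now gives the claim for
interior points of $Y$, and continuity extends it to $Y$. \hfill$\square$

\begin{rem}\label{rem:lip}
Lemma \ref{lem:lip} can be skipped if the objectives are Lipschitz in both
variables. This property is assumed in \cite{Huang} and used in \cite{Lou},
but it does not follow from {\bf A4}. For example, take $X=\mathbb R$,
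$Y=[-1,1]$ and $h=\sqrt{1+x^2}-y^2$. Give two minimizing agents the
functions $h\pm xy$, and one maximizing agent the function $2h$.
\end{rem}

\subsection{Proof of Theorem \ref{thm:main}}

Fix any $z^*=(x^*,y^*)\in Z^*$. Let $(s_i(k),s_i^*)$ stand for
$(x_i(k),x^*)$ if $i\in\V_1$ and for $(y_i(k),y^*)$ if $i\in\V_2$. Define
the energy and the dissipation by
\begin{align*}
V_k&=\sum_{i\in\V}\pi_i(k)|s_i(k)-s_i^*|^2,\\
D_k&=\sum_{\ell=1}^2\sum_{i,j\in\V_\ell}
\pi_i(k+1)a_{ij}(k)|s_i(k+1)-s_j(k)|^2.
\end{align*}
Choose one agent in each subnetwork, and let $z_k=(u_k,v_k)$ be the pair of
their states at time $k$. We consider $k\ge T$, so that all states and
averages used below lie in $X$ or $Y$. The letter $C$ denotes constants
independent of $k$.

\emph{Step 1: Each update dissipates $D_k$.} Let $i\in\V_1$, write
$x_i^+=x_i(k+1)$, and omit the argument $k$. Expanding the squares around
$x_i^+$ and using (\ref{eq:proj}), we get
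\begin{align*}
&\sum_{j\in\V_1}a_{ij}\big(|x_j-x^*|^2-|x_j-x_i^+|^2\big)-|x_i^+-x^*|^2\\
&\quad=2\langle\hat x_i-x_i^+,x_i^+-x^*\rangle
\ge2\tau_{i,k}\langle q_i,x_i^+-x^*\rangle.
\end{align*}
The same holds in the second subnetwork with $-q_i$ in place of $q_i$.
Multiply by $\pi_i(k+1)$, sum over $i$, and apply (\ref{eq:bal}):
\begin{equation}\label{eq:energy}
V_{k+1}+D_k\le V_k+2\sum_{i\in\V}\pi_i(k+1)\tau_{i,k}\,\sigma_i,
\end{equation}
where $\sigma_i=\langle q_i,x^*-x_i^+\rangle$ for $i\in\V_1$ and
$\sigma_i=\langle q_i,y_i^+-y^*\rangle$ for $i\in\V_2$.

\emph{Step 2: Recent dissipation bounds all errors.} Put
$$E_k=\sum_{t=k-T+1}^{k}D_t,\qquad R_k=\sqrt{1+V_k+E_k}.$$
On the set $\V_\ell\times\{k-T+1,\dots,k+1\}$, join $(j,t)$ and $(i,t+1)$
by an undirected edge whenever $a_{ij}(t)>0$. This graph is connected,
since self-loops join all copies of one agent and {\bf A2} links the
agents. It has $n_\ell(T+1)$ vertices, and along each edge
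$|s_i(t+1)-s_j(t)|^2\le E_k/(\delta\eta)$. Hence
\begin{equation}\label{eq:diam}
|s_i(t)-s_j(t')|\le C\sqrt{E_k}
\end{equation}
for all $i,j\in\V_\ell$ and all $t,t'\in\{k-T+1,\dots,k+1\}$.

By {\bf A2}, each $\breve k_i$ lies in this window. So
$x_i^+,\hat x_i,\breve y_i$ are within $C\sqrt{E_k}$ of $u_k$, and
$y_i^+,\hat y_i,\breve x_i$ are within $C\sqrt{E_k}$ of $v_k$. Since
$\delta|z_k-z^*|^2\le V_k$, all these points have norm at most $CR_k$. In
particular $|\sigma_i|\le CR_k$. For $i\in\V_1$, the subgradient inequality
and Lemma \ref{lem:lip} give
\begin{align*}
\sigma_i&\le f_i(x^*,\breve x_i)-f_i(\hat x_i,\breve x_i)
+L|\hat x_i-x_i^+|\\
&\le f_i(x^*,v_k)-f_i(u_k,v_k)+CR_k\sqrt{E_k}.
\end{align*}
Likewise $\sigma_i\le g_i(u_k,v_k)-g_i(u_k,y^*)+CR_k\sqrt{E_k}$ for
$i\in\V_2$. On summing, the two copies of $U(u_k,v_k)$ cancel:
$$\sum_{i\in\V}\sigma_i\le-G_{z^*}(z_k)+CR_k\sqrt{E_k}.$$
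Insert this in (\ref{eq:energy}), and use Young's inequality and $R_k\ge1$:
\begin{align}
&V_{k+1}+D_k+2\gamma_kG_{z^*}(z_k)\nonumber\\
&\qquad\le V_k+C\gamma_kR_k\sqrt{E_k}+Cr_kR_k\nonumber\\
&\qquad\le V_k+\frac{E_k}{4T}+b_k(1+V_k+E_k).\label{eq:key}
\end{align}
Here $b_k=C^2T\gamma_k^2+Cr_k$, which is summable.

\emph{Step 3: Summation.} Choose $K\ge T$ with
$\sum_{k\ge K}b_k\le1/(4T)$. For $k\ge K$, the total coefficient of $E_k$
in (\ref{eq:key}) is at most $1/(2T)$. Each $D_t$ occurs in at most $T$ of
the $E_k$, so these terms consume at most half of the dissipation. Summing
(\ref{eq:key}) from $K$ to $N$ therefore gives
$$V_{N+1}+\sum_{k=K}^N\Big(\frac{D_k}{2}+2\gamma_kG_{z^*}(z_k)\Big)
\le C_0+\frac14\max_{K\le k\le N}V_k,$$
where $C_0=1+V_K+\sum_{t<K}D_t$. By induction $V_k\le2C_0$ for all
$k\ge K$. It follows that
\begin{equation}\label{eq:sums}
\sum_kE_k\le T\sum_kD_k<\infty,\quad
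\sum_k\gamma_kG_{z^*}(z_k)<\infty.
\end{equation}
Now (\ref{eq:key}) bounds $V_{k+1}-V_k$ from above by a summable
nonnegative sequence. As $V_k\ge0$, the sequence $V_k$ converges. This
holds for every choice of $z^*\in Z^*$.

\emph{Step 4: The limit.} First take $z^*=z^\circ$ from Lemma
\ref{lem:gap}. The sequence $z_k$ is bounded, and
$\liminf_kG_{z^\circ}(z_k)=0$ by (\ref{eq:sums}) and {\bf A5}. So a
subsequence of $z_k$ tends to a zero $\tilde z\in X\times Y$ of the
continuous function $G_{z^\circ}$, and thus $\tilde z\in Z^*$.

Next take $z^*=\tilde z$. Since $E_k\to0$ and $\pi$ is bounded,
(\ref{eq:diam}) shows that $V_k\to0$ along the subsequence. But $V_k$
converges, so $V_k\to0$. As $\pi_i(k)\ge\delta$, every agent converges to
its component of $\tilde z$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:unbal}}

Let $M=(n_1+n_2)T$, and fix $k$ and $j\in\V_\ell$. Consider the set of $i$
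with $\Phi^\ell(N,k)_{ij}>0$ as $N$ increases. Because of the self-loops it
never shrinks, and by {\bf A2} it gains an element in any $T$ steps until
it equals $\V_\ell$. So all entries of $\Phi^\ell(k+M-1,k)$ are positive,
and hence at least $\eta^M$ by {\bf A3}. Further factors on the left only
average its rows. Thus
\begin{equation}\label{eq:pos}
\Phi^\ell(N,k)_{ij}\ge\eta^M,\qquad N\ge k+M-1.
\end{equation}

By a diagonal argument, there is a sequence of values $N\to\infty$ along
which the first row of $\Phi^\ell(N,k)$ converges for every $k$. Call its
limit $(\pi_j(k))_{j\in\V_\ell}$. This vector is stochastic, with entries
at least $\eta^M$. The identity
$\Phi^\ell(N,k)=\Phi^\ell(N,k+1)A_\ell(k)$ gives (\ref{eq:bal}). Theorem
\ref{thm:main} now applies with $r_k=0$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:adapt}}

Only here is a mixing rate needed, to measure the accuracy of the
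estimators. Let $\pi$ be as in Section V.C, restricted to $\V_\ell$. By
(\ref{eq:pos}), a product of $M$ consecutive matrices $A_\ell(k)$
multiplies the difference between the largest and smallest entries of a
vector by at most $1-\eta^M$. By (\ref{eq:bal}), $\pi_j(t)$ is a convex
combination of the entries in column $j$ of $\Phi^\ell(N,t)$. Hence, for
$N\ge t$,
\begin{equation}\label{eq:geo}
|\Phi^\ell(N,t)_{ij}-\pi_j(t)|\le(1-\eta^M)^{\lfloor(N-t+1)/M\rfloor}.
\end{equation}

In case (i), the common eigenvector $\mu\ne0$ satisfies
$\mu^\top=\mu^\top\Phi^\ell(N,t)\to(\mu^\top\mathbf 1)\pi(t)^\top$, so
$\pi(t)$ is constant. In case (ii), (\ref{eq:geo}) shows that $\pi(t)$ has
period $p_\ell$. In both cases $\pi(k+1)=\pi(t^\ell_k)$, and $t^\ell_k$ is
bounded. By (\ref{eq:geo}), $\hat\pi_i(k)-\pi_i(k+1)\to0$ geometrically.
The numbers $\hat\pi_i(k)$ are positive because of the self-loops, and are
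eventually at least $\eta^M/2$. So $r_k$ is summable, and Theorem
\ref{thm:main} applies. \hfill$\square$

\section{Conclusions}

The balanced, unbalanced and adaptive convergence theorems of \cite{Lou}
were all deduced from inequality (\ref{eq:key}). Once the dissipation of
the update is kept, a single summation gives boundedness, consensus and
summability of the weighted gap together. Products of adjacency matrices
are needed only to construct the stepsizes on unbalanced graphs and to
check their estimators.

\end{document}
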